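# Optimal Online Minimization of Age of Information and Transmission Costs in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source keeps several destinations up to date through a network of relays. An adversary decides in every slot which transmissions are possible and what they cost, and a controller minimizes the weighted Age of Information plus the transmission costs. Worst-case guarantees for this objective have been limited to one hop. We determine the best deterministic competitive ratio of every network up to a constant factor. It is governed by a graph parameter $m$, which in acyclic and bidirectional networks counts the nodes that lie on routes to a destination. The ratio always lies between $\sqrt m$ and $\sqrt{2m}+O(\log m)$. It equals $\sqrt{2m}+O(\log m)$ on trees and complete graphs, and exactly $3$ on single-hop networks. Under arbitrary interference constraints, the same algorithm has ratio $2m+O(\log m)$, which is optimal in the worst case up to the logarithmic term. Finally, we allow untrusted machine-learned predictions. On every network without interference, the best robustness of a deterministic $(1+\varepsilon)$-consistent algorithm is $\Theta(\sqrt m\,\varepsilon^{-3/2}\min\{m,1/\varepsilon\})$. No bound depends on the time horizon, the weights, or the range of the costs.

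## 1 Introduction

Many sensors cannot reach their monitors directly. A reading taken in a forest may pass through other sensors, a drone and a gateway. The links on the way appear and disappear, and the energy needed to use one changes with distance and fading. The operator has to trade this energy against freshness, usually measured by the *Age of Information* (AoI) [2].

For one ON/OFF link with a fixed transmission cost, Liu, Zhang, Li, Sun, Hou and Ji [1] showed that this can be done without channel statistics. Their algorithm is within a factor of $3$ of the offline optimum on every channel sequence. Relays add a new difficulty. An update sent to a relay reduces no destination's age, and it is wasted if the relay's next link never opens. An offline scheduler pays for just the route that will work. An online scheduler must choose routes and rates without knowing which route that is.

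The first part of this paper measures the cost of that ignorance on every topology. The second part asks how much of it a machine-learned (ML) schedule can remove while keeping a worst-case guarantee. We obtain four results.

*First*, we give a deterministic algorithm without tuning parameters, based on harmonically decreasing bids. Its competitive ratio (CR) is $\sqrt{2m}+O(\log m)$, where $m$ is the *forwarding number* of the network (Theorem 1). It handles routing, broadcast transmissions, many sources and destinations, and arbitrary time-varying costs.

*Second*, we show that every deterministic algorithm has CR above $\sqrt m$ on every network. The constant $\sqrt2$ is optimal on trees and complete graphs, and our algorithm is exactly optimal when $m=1$ (Theorem 2).

*Third*, we show that interference raises the optimal worst-case CR from about $\sqrt{2m}$ to about $2m$, and that the same bids attain it (Theorems 1 and 2).

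*Finally*, for every network without interference, we determine the optimal deterministic tradeoff between consistency and robustness up to absolute constants (Theorems 3 and 4).

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 give the algorithms without and with predictions. Sections 6 and 7 cover limitations and conclusions. Complete proofs are in Section 8 and the appendices.

## 2 Related Work

***Stationary AoI.*** Saurav and Vaze [5] minimize age plus transmission cost on one link with stochastic arrivals. Bedewy, Sun and Shroff [6] study queueing disciplines in multihop networks. Our age dynamics are those of Tripathi, Talak and Modiano [7], who treat routing and interference with i.i.d. link states. They optimize stationary randomized policies on fixed routes and propose heuristics for general networks. We make no statistical assumptions and compare with the offline optimum. Two of our lower bounds use the fact, proved in [7], that independent link failures contribute additively to the age along a line.

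***Non-stationary AoI.*** Tseng and Hsu [3] introduced the single-link problem and its reformulation by virtual packets, which connects it to TCP acknowledgment [10]. We extend their virtual packets to networks. Liu et al. [1] proved the non-asymptotic ratio $3$. Our starting point is their observation that the extra cost of an outage is a rectangle bounded by two triangles.

Hsu and Tseng [4] allow adversarial age increments and costs on one link. Their algorithm does not observe the current cost, and its ratio grows linearly with the range of costs. With observed costs and linear age, we obtain ratio $3$ for every range.

Adversarial single-hop scheduling under interference is studied in [8], [9]. With the current channel state known, [9] obtains constant ratios for two and three users. Multi-level aggregation [11] also balances delay against cost on trees, but there the edges are always available at fixed costs and a whole path is bought at once. We know of no earlier competitive analysis of AoI with relays and adversarial links.

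***Learning-augmented Online Algorithms.*** Consistency and robustness come from [12], [13]. Acting sooner when the prediction agrees and later when it disagrees is the approach of [13], [14], applied to single-link AoI in [1], [4]. We also use two thresholds. A network additionally needs a cap on how far a prediction is followed, and this cap creates a second regime in the tradeoff.

## 3 System Model and Problem Formulation

***System Model.*** A *network* consists of a finite directed graph $G=(V,E)$, a source $s$, and a nonempty set $D\subseteq V\setminus\{s\}$ of destinations reachable from $s$. Slots are numbered $t=1,\dots,T$. Every node keeps the freshest update it has received. Let $x_v(t)$ be the timestamp of that update at the end of slot $t$, with $x_v(0)=0$ and $x_s(t)=t$.

An *offer* is a set of links $F\subseteq E$ together with a price $p\ge0$. It is valid for one slot. If $E_t$ is the union of the link sets accepted in slot $t$, then for $v\ne s$,
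$$x_v(t)=\max\big(\{x_v(t-1)\}\cup\{x_u(t-1):(u,v)\in E_t\}\big).$$
The age of destination $d$ is $a_d(t)=t-x_d(t)$. A direct delivery therefore resets the age to $1$, as in [7], whereas [1] resets it to $0$. We consider two settings.

* **Without interference**, each slot has a finite list of offers. They are examined one at a time, and any of them may be accepted.
* **With interference**, each slot has a finite menu of offers that includes $(\emptyset,0)$, and exactly one is accepted. The menu can list the sets of links that may be active together.

An ON link with cost $c$ is an offer of that link at price $c$. A broadcast is an offer of several links with a common tail. Several sources reduce to one: take a copy of the network for each source and merge the source nodes into $s$. A transmission carrying data of several sources is then an offer with links in several copies.

***Problem Formulation.*** An instance specifies weights $w_d\ge0$, the horizon and the offers. The cost of a schedule is $H+C$, where
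$$H=\sum_{t=1}^T\sum_{d\in D}w_d\,a_d(t)$$
is its staleness cost and $C$ is the total price it pays. An online algorithm knows the network, the weights and the offers so far. It knows neither later offers nor $T$. It is *$\rho$-competitive* if on every instance its cost is at most $\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the least cost of any schedule. Starred symbols refer to a comparison schedule $\pi^*$.

***Forwarding Number.*** A *forwarding order* for $d$ is a sequence $v_1,\dots,v_k$ of distinct nodes other than $s$ such that, with $U_i=\{s,v_1,\dots,v_i\}$, every $i$ satisfies:

* (F1) some link goes from $U_{i-1}$ to $v_i$;
* (F2) some path from $v_i$ to $d$, possibly of length zero, avoids $U_{i-1}$.

The *forwarding number* $m$ is the largest length of a forwarding order for any $d\in D$. It measures how many times an update can be usefully copied on its way to one destination. Let $h$ be the largest number of links on a simple path from $s$ to a destination.

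**Lemma 1.** *A forwarding order for $d$ either ends in $d$, or omits $d$ and can be extended. Also $h\le m\le|V|-1$. If $G$ is acyclic or all links are bidirectional, then $m$ is the maximum over $d\in D$ of the number of nodes other than $s$ on simple $s$–$d$ paths.*

The proof is in Appendix A. Single-hop networks have $m=1$, however many sources and destinations they contain. In a tree, $m=h$ is the largest depth of a destination. In a complete graph, which models mobile nodes that may meet arbitrarily, $m=h=|V|-1$.

## 4 Robust Online Algorithm

### 4.1 Problem Reformulation

For each slot $\tau$ and destination $d$, create a virtual *packet* $(\tau,d)$. A node *holds* $\tau$ if its timestamp is at least $\tau$. The packet is *pending* in slot $t$ if $x_d(t)<\tau\le t$. Exactly $a_d(t)$ packets of $d$ are pending in slot $t$. So $H$ charges $w_d$ for each slot in which a packet of $d$ is pending.

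Fix a schedule and consider the moment at which an offer $(F,p)$ is examined in slot $t$. With interference, all offers are examined at the start of the slot. For $\tau<t$, let $W_\tau$ be the set of nodes that held $\tau$ after slot $t-1$ or will hold it because of offers already accepted in slot $t$.

Packet $(\tau,d)$ **supports** the offer if $F$ contains a link $(u,v)$ such that
$$x_u(t-1)\ge\tau\quad\text{and some path from $v$ to $d$ avoids $W_\tau$.}$$
In particular, neither $v$ nor $d$ is in $W_\tau$. The *rank* of a packet is one plus the number of accepted offers it has supported so far.

**Lemma 2.** *Under any schedule, a packet supports at most $m$ accepted offers. Its rank is at most $m$ at the end of every slot in which it is pending.*

Now compare a schedule $\pi$ with $\pi^*$. Call $(\tau,d,t)$ a *late triple* if $x_d(t)<\tau\le x_d^*(t)$, that is, if by the end of slot $t$ only $\pi^*$ has delivered the packet. Let $\ell_d(t)$ be the number of slots in which packet $(t,d)$ is pending under $\pi^*$, and put
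$$z_d(t)=a^*_d(t)+\ell_d(t).$$
Both $\sum_t a_d^*(t)$ and $\sum_t\ell_d(t)$ count the pairs consisting of a packet of $d$ and a slot in which it is pending under $\pi^*$. Hence
$$\sum_{d,t}w_d\,z_d(t)=2H^*.\tag{1}$$

**Lemma 3.** *Each late triple $(\tau,d,t)$ can be assigned to an offer so that:*

1. *the offer occurs in a slot $t'$ with $x_d^*(t)<t'\le t$, is accepted by $\pi^*$ but not by $\pi$, and is supported by $(\tau,d)$ under $\pi$;*
2. *at most $z_d(t)$ late triples of packet $(\tau,d)$ are assigned to this offer.*

Appendix A proves both lemmas. Lemma 2 limits how often a packet pays. Lemma 3 traces all avoidable staleness to offers that $\pi^*$ bought.

### 4.2 Online Algorithm Design and Analysis

In our algorithm, a packet bids half of the staleness cost it has accumulated for its first purchase, a third for its second, and so on.

> **Algorithm 1: Harmonic Bidding Online Algorithm (HBOA)**
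>
> 1. For an offer in slot $t$, each supporting packet $(\tau,d)$ of rank $i$ bids $w_d(t-\tau)/(i+1)$. The *bid* of the offer is the sum of these amounts.
> 2. Without interference, accept the offer if its price is at most its bid.
> 3. With interference, accept an offer that maximizes bid minus price.

Evaluating an offer takes one graph search per pending packet. The algorithm does not need to know $m$. Write
$$\eta=1+\tfrac12+\dots+\tfrac1{m+1},\qquad R_m=\tfrac12\Big(\eta+\sqrt{(\eta+2)^2+8m}\Big).$$
Then $R_1=3$ and $R_m\le\sqrt{2m}+\eta+1$.

**Theorem 1.** *On every network, HBOA is $R_m$-competitive without interference and $(2m+1+2\eta)$-competitive with interference.*

The proof is in Section 8 and rests on two estimates. Over its lifetime, a packet bids only $O(\log m)$ times its staleness cost on accepted offers. A packet of high rank makes small bids and may cause a good offer to be refused, but it also has few purchases left to pay for. The harmonic weights balance these two effects at all ranks simultaneously.

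### 4.3 Lower Bounds

**Theorem 2.** *Let a deterministic algorithm be $\rho$-competitive on a network without interference. Then:*

* *(a) $\rho\ge\frac12(1+\sqrt{1+4m})$;*
* *(b) $\rho\ge\frac12(1+\sqrt{1+8h})$;*
* *(c) $\rho\ge3$ if $m=1$.*

*With interference, the following holds.*

* *(d) For every $m$ and $\xi>0$, there is a tree of depth $m$ on which no deterministic algorithm is $(2m+1-\xi)$-competitive. This is so even if all prices are zero and the only constraint is one transmission per slot.*

Appendix B gives the proof. For (b), the adversary finds the price at which the algorithm switches from accepting to refusing. It then tosses a coin to choose a price just below or just above that point. The algorithm pays for the links it gets, and the offline schedule pays only for the links the algorithm misses.

**Remark 1.** Without interference, the optimal deterministic CR is therefore $\Theta(\sqrt m)$ on every network. It is $\sqrt{2m}+O(\log m)$ whenever $h=m$.

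Polynomial growth persists in the ON/OFF model with a single fixed cost, and it persists under randomization.

**Proposition 1.** *Consider $M$ parallel relays between $s$ and $d$, with ON/OFF links and a common transmission cost $c$. As $c\to\infty$, deterministic algorithms have CR at least $\frac23\sqrt M-o(1)$. Randomized algorithms have CR at least $\frac1{48}M^{1/3}-o(1)$ against an oblivious adversary.*

This is also proved in Appendix B.

## 5 Learning-augmented Online Algorithm

### 5.1 Machine Learning Predictions

This section concerns networks without interference. Each offer now comes with a recommendation to accept or refuse it. The recommendations form a schedule $\mathcal P$ with cost $H^{\mathcal P}+C^{\mathcal P}$. As in [1], [4], an algorithm is *$\gamma$-consistent* and *$\beta$-robust* if, for every instance and every $\mathcal P$, its cost is at most
$$\min\{\gamma\,(H^{\mathcal P}+C^{\mathcal P}),\ \beta\cdot\mathrm{OPT}\}.$$

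### 5.2 Learning-augmented Online Algorithm Design

Fix $\varepsilon\in(0,\frac12]$ and let $\delta=\varepsilon/3$. The *value* of an offer in slot $t$ is $g=\sum w_d(t-\tau)$, summed over its supporting packets. Let $H_{<t}$ be the algorithm's staleness cost before slot $t$.

> **Algorithm 2: Learning-augmented Bidding Online Algorithm (LABOA)**
>
> Accept an offer of price $p$ and value $g$ in slot $t$ if either rule applies.
>
> * (R1) $p\le\delta g/m$.
> * (R2) The offer is recommended, $p\le g/\delta$, and the total price recommended so far, including $p$, is at most $2H_{<t}/\delta^2$.

Rule (R1) protects against a prediction that transmits too little. The two limits in (R2) protect against one that spends too much.

### 5.3 Learning-augmented Online Algorithm Analysis

Define
$$\Gamma=\frac{\sqrt m}{\varepsilon^{3/2}}\,\min\Big\{m,\frac1\varepsilon\Big\}.$$

**Theorem 3.** *On every network, LABOA is $(1+\varepsilon)$-consistent and $46\,\Gamma$-robust.*

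The theorem follows from the next two lemmas, as shown in Appendix C.

**Lemma 4 (Robustness).** *The cost of LABOA is at most*
$$\big(1+\sqrt{m/\delta}\big)\big(1+\delta+\min\{m/\delta,\,2/\delta^2\}\big)\,\mathrm{OPT}.$$

**Lemma 5 (Consistency).** *The cost of LABOA is at most $(1+\delta)^2(H^{\mathcal P}+C^{\mathcal P})$.*

Lemma 4 multiplies a loss from waiting too long by a loss from overspending. This product is unavoidable, because one prediction can cause both losses in succession.

**Theorem 4.** *On every network, a deterministic $(1+\varepsilon)$-consistent and $\beta$-robust algorithm has $\beta\ge\Gamma/46$.*

The proof is in Appendix D.

**Remark 2.** The consistency bound of [1] is close to $1$ only for a trust parameter of at most $1/c$. Its robustness bound is then at least $3(c+1)$. On one link, Theorem 3 gives robustness $O(\varepsilon^{-3/2})$ for arbitrary prices.

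## 6 Limitations

***Limitations in System Model.*** The controller is centralized and observes current offers at no charge. Accepted transmissions succeed, and staleness is linear in the age. The results are theoretical, and we report no experiments.

***Limitations in Algorithm Design.*** Our optimality claims concern deterministic algorithms. Without interference, the best randomized worst-case ratio remains between $\Omega(m^{1/3})$ and $O(\sqrt m)$. When $h$ is much smaller than $m$, we locate the leading deterministic constant only between $1$ and $\sqrt2$. The interference bound is tight for the worst network with a given $m$, and particular networks may be easier. Theorem 4 uses consistency with respect to every prediction, including imperfect ones.

## 7 Conclusion

One graph parameter determines, up to a constant factor, how well a deterministic controller can balance freshness and cost without interference when links and prices are adversarial. Harmonic bidding attains the optimal worst-case leading term, which is $\sqrt{2m}$ without interference and $2m$ with it. The same parameter determines how closely an untrusted prediction can safely be followed. The main open question is the optimal exponent for randomized algorithms.

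## 8 Proof of Theorem 1

Let $\pi$ be the schedule of HBOA and let $\pi^*$ be any schedule. Let $B$ be the total bid of the offers that $\pi$ accepts. Let $B^*$ be the total bid, as computed by HBOA, of the offers that $\pi^*$ accepts and $\pi$ does not. Put $J=2m+1+\eta$. We will show that in both settings, for every $\lambda>0$,
$$H+B-\lambda B^*\le\Big(\eta+\frac J\lambda\Big)H^*.\tag{2}$$

Let $\mu_i=1/(i+1)$ and $S_i=1+\sum_{j=i}^m\mu_j$, so that $S_i\le S_1=\eta$. Write $i(\tau,d,t)$ for the rank of $(\tau,d)$ at the end of slot $t$.

**Step 1: spreading the accepted bids.** Suppose the $j$-th accepted offer supported by $(\tau,d)$ occurs in slot $t_j$. The packet bids $w_d\mu_j(t_j-\tau)$. Charge $w_d\mu_j$ to each of the slots $\tau,\dots,t_j-1$. In these slots the packet is pending and has rank at most $j$. Also $j\le m$ by Lemma 2. Adding the staleness cost gives
$$H+B\le\sum_{d,t}\ \sum_{\tau=x_d(t)+1}^{t}w_d\,S_{i(\tau,d,t)}.\tag{3}$$

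**Step 2: spreading the refused bids.** Use the assignment of Lemma 3. Divide the bid of a packet on an offer equally among the late triples of that packet assigned to that offer. For a triple $(\tau,d,t)$, the offer occurs in a slot $t'$ with $x_d^*(t)+1\le t'\le t$. The packet's rank at that moment is at most $i(\tau,d,t)$. Therefore
$$B^*\ge\sum_{d,t}\ \sum_{\tau=x_d(t)+1}^{x_d^*(t)}w_d\,\mu_{i(\tau,d,t)}\,\frac{x_d^*(t)+1-\tau}{z_d(t)}.\tag{4}$$

**Step 3: the worst rank.** For $y\ge0$, define the nonincreasing function
$$\varphi(y)=\max_{1\le i\le m}(S_i-\mu_iy)^+.$$
For each $i$,
$$S_i-\mu_iy=\sum_{j=i}^{m-1}\big[\mu_j-(\mu_j-\mu_{j+1})y\big]+\big[1+\mu_m-\mu_my\big].$$
So $\varphi$ is at most the sum of the positive parts of all $m$ brackets. Since $\int_0^\infty(\alpha-\nu y)^+dy=\alpha^2/(2\nu)$ for $\alpha,\nu>0$,
$$2\int_0^\infty\varphi\le\sum_{j=1}^{m-1}\frac{\mu_j^2}{\mu_j-\mu_{j+1}}+\frac{(1+\mu_m)^2}{\mu_m}=\sum_{j=1}^{m-1}(1+\mu_j)+(m+3+\mu_m)=J.\tag{5}$$

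**Step 4: summing.** Subtract $\lambda$ times (4) from (3), and fix $d$ and $t$. At most $a_d^*(t)$ terms have $\tau>x_d^*(t)$, and each is at most $w_d\eta$. In the remaining terms, $u=x_d^*(t)+1-\tau$ takes distinct positive integer values. By Lemma 2 and (5), their sum is at most
$$w_d\sum_{u\ge1}\varphi\Big(\frac{\lambda u}{z_d(t)}\Big)\le w_d\,\frac{z_d(t)}{\lambda}\int_0^\infty\varphi\le\frac{J}{2\lambda}\,w_dz_d(t).$$
Summing over $d$ and $t$ and applying (1) proves (2).

**Without interference.** The acceptance rule gives $C\le B$ and $B^*\le C^*$. The number $R_m$ solves $\lambda=\eta+J/\lambda$. With $\lambda=R_m$, inequality (2) yields $H+C\le R_m(H^*+C^*)$.

**With interference.** In each slot, bid minus price is at least as large for the offer chosen by $\pi$ as for the one chosen by $\pi^*$. Bids are nonnegative, so $B-C\ge B^*-C^*$. With $\lambda=1$, inequality (2) yields
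$$H+C\le H+B-B^*+C^*\le(2m+1+2\eta)H^*+C^*.\qquad\blacksquare$$

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** By (F2), no node can follow $d$. If an order ends in $v_k\neq d$, take a simple path from $v_k$ to $d$ that avoids $U_{k-1}$, and append its second node. The nodes after $s$ on a simple $s$–$d$ path form an order. This shows that the empty order can be extended, and that $h\le m$. Clearly $m\le|V|-1$.

Every $v_i$ of an order lies on a simple $s$–$d$ path. Indeed, (F1) gives a path from $s$ to $v_i$ within $U_i$, and (F2) continues it outside $U_{i-1}$.

Conversely, let $X$ be the set of nodes on simple $s$–$d$ paths. If $G$ is acyclic, a topological ordering of $X\setminus\{s\}$ is a forwarding order. If the links are bidirectional, $X$ is the block containing the edge $sd$ in the undirected graph $G+sd$. The case $X=\{s,d\}$ is immediate. Otherwise we use the $st$-numbering theorem [15]: a 2-connected graph with an edge $sd$ has a node ordering from $s$ to $d$ in which every other node has an earlier and a later neighbor. In this ordering, $d$ also has an earlier neighbor in $G$, so (F1) holds. Repeatedly moving to a later neighbor gives (F2). ∎

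**Proof of Lemma 2.** Fix $(\tau,d)$, and list the nodes other than $s$ in the order in which they enter $W_\tau$. If several enter through one offer that the packet supports, list first a node $v$ that witnesses the support. Call a listed node *useful* if it has a path to $d$ that avoids $s$ and all earlier listed nodes. Each accepted offer that the packet supports contributes a distinct useful node.

Suppose a useful node $v$ entered through a link from $u\ne s$. Then $u$ is listed earlier, and prepending $u$ to the path of $v$ shows that $u$ is useful. The useful nodes therefore form a forwarding order, so there are at most $m$ of them. While the packet is pending, this order omits $d$, and by Lemma 1 its length is at most $m-1$. ∎

**Proof of Lemma 3.** Let $(\tau,d,t)$ be late, and put $\sigma=x_d^*(t)\ge\tau$. Trace the update with timestamp $\sigma$ backward under $\pi^*$. This gives a path $s=u_0,u_1,\dots,u_k=d$ and slots $\sigma<t_1<\dots<t_k\le t$, where $(u_{i-1},u_i)$ belongs to an offer that $\pi^*$ accepts in slot $t_i$.

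Let $i\geq 1$ be the least index such that, under $\pi$, none of $u_i,\dots,u_k$ holds $\tau$ at the end of slot $t_i$. It exists because $k$ qualifies.

We claim that $u_{i-1}$ holds $\tau$ under $\pi$ before slot $t_i$. For $i=1$, this follows from $\tau\le\sigma<t_1$. For $i>1$, minimality shows that one of $u_{i-1},\dots,u_k$ holds $\tau$ after slot $t_{i-1}$. Timestamps never decrease, so this node must be $u_{i-1}$.

Hence $(\tau,d)$ supports the offer of slot $t_i$. Schedule $\pi$ did not accept it, since $u_i$ does not hold $\tau$ afterward. Assign the triple to this offer. This proves part 1.

For part 2, we first show that
$$x_d^*(t)<t'\le t\quad\Longrightarrow\quad\ell_d(t')\le z_d(t).\tag{6}$$
Under $\pi^*$, packet $(t',d)$ is pending in $t-t'<a_d^*(t)$ slots before $t$. From slot $t$ on, it is pending only when $(t,d)$ is. This gives (6).

Now suppose $(\tau,d,t)$ is assigned to an offer in slot $t'$. If $(\tau,d,r)$ is assigned to the same offer, then $x_d^*(r)<t'\le r$, so $(t',d)$ is pending under $\pi^*$ in slot $r$. There are at most $\ell_d(t')\le z_d(t)$ such slots $r$. ∎

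## Appendix B: Proofs of Theorem 2 and Proposition 1

Except in part (d), one destination $d$ has weight $1$ and the others have weight $0$.

Except in part (c), the instances consist of *rounds*. Round $n\ge1$ starts in slot $nb+1$, and there are no offers between rounds. The number of rounds and their lengths are bounded independently of $b$. We measure costs in *units* of $b^2/2$, and $o(1)$ refers to $b\to\infty$. If the age starts at $O(1)$ and grows for $yb+O(1)$ slots, the staleness cost is $y^2+o(1)$ units.

**Proof of Theorem 2(a).** Take a longest forwarding order $v_1,\dots,v_m=d$. Let $e_j$ be the link from (F1) and $Q_j$ the path from (F2). The *sweep adversary* keeps a counter $i$, initially $0$. It makes one single-link offer per slot and runs each round as follows.

1. Offer $e_1,\dots,e_i$ for free.
2. Offer $e_{i+1}$ for one unit. If it is accepted, offer it again for free, increase $i$, and repeat this step. End the instance if $i$ reaches $m$.
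3. Once $e_{i+1}$ is refused, offer the links of $Q_{i+1}$ in order for free, and end the round.

Every free link either ends in $U_i$ or starts outside $U_i$. So under the algorithm, all nodes outside $U_i$ keep timestamp $0$. The comparison schedule accepts every free offer and the one paid offer refused in each round. It delivers an update of age $O(1)$ in each round and pays at most one unit per round.

Suppose $i$ reaches $m$ in round $N$. The algorithm's cost is at least $m+N^2-o(1)$, and the comparison cost is at most $2N-1+o(1)$. For $\kappa=\frac12(1+\sqrt{1+4m})$ we have $\kappa^2-\kappa=m$, and therefore
$$m+N^2-\kappa(2N-1)=(N-\kappa)^2\ge0.$$
If $i<m$ after $N=4m$ rounds, end the instance there. The ratio is then at least $N/2-o(1)$, and $N/2\ge\kappa$. ∎

**Proof of Theorem 2(b).** Use only the links of a simple $s$–$d$ path of length $h$. Let $\kappa=\frac12(1+\sqrt{1+8h})$ and $q=1/(\kappa+1)$. Then
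$$\frac{1-q}{q}=\kappa=1+\frac{2h}{\kappa}.$$
There are $N$ rounds, and the horizon is $(N+1)b$. Each round visits the links in order and spends two slots on each.

Before each visit, choose two prices from the history. These are actual prices, not multiples of the unit. If the algorithm would refuse price $0$, set $p=p'=0$. Otherwise choose an integer $p\ge0$ that it would accept such that it would refuse $p'=p+1$. Such a $p$ exists, since a competitive algorithm refuses all sufficiently high prices. Then toss an independent coin.

* With probability $1-q$, offer the link at price $p$, and again for free in the next slot.
* With probability $q$, offer it at price $p'$ only. Call this outcome a *failure*.

In the first case the algorithm pays $p$. In a failure it does not use the link in that round. The comparison schedule uses every link in every round and pays only in failures. The prices are fixed before the coin is tossed, and $p'-p$ is $o(1)$ units. Hence
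$$\mathbb E C\ge\kappa\,\mathbb E C^*-o(1).$$

To bound the algorithm's age after round $n$, start at the last link in round $n$ and move backward. At a failure, move to the same link in the preceding round. Otherwise, move to the preceding link in the same round. Stop on passing the first link or reaching round $0$, and let $L_n$ count the failures met. The algorithm's timestamp at $d$ is at most $(n-L_n)b+O(1)$.

No coin is inspected twice. So $L_n$ is distributed as the number of failures before $h$ successes, truncated at $n$, and
$$\lim_{n\to\infty}\mathbb EL_n=\frac{hq}{1-q}=\frac h\kappa.$$
The $b$ slots starting with round $n$ cost the algorithm at least $2L_n+1-o(1)$ units of staleness. They cost the comparison schedule $1+o(1)$ units.

Given $\xi>0$, take first $N$ and then $b$ large. Then $\mathbb E[H+C]\ge(\kappa-\xi)\,\mathbb E[H^*+C^*]$, so some outcome of the coins has ratio at least $\kappa-\xi$. ∎

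**Proof of Theorem 2(c).** Since $m=1$, there is a link $(s,d)$. Suppose the algorithm is $\rho$-competitive with $2\le\rho<3$. Offer the link only in slots $t_j=2^j$ for $j\ge1$. Let $O_j$ be the cost, through slot $t_j$, of the schedule that accepts exactly the first $j-1$ offers.

Assume inductively that the algorithm has refused those offers. The instance could end in slot $t_j$ without another offer, so
$$t_j(t_j+1)/2\le\rho\,O_j.\tag{7}$$
Set the $j$-th price to $p_j=\rho O_j-t_j(t_j-1)/2>0$. Accepting would bring the algorithm's cost to $\rho O_j+1$, so it must refuse. On the other hand,
$$O_{j+1}\le O_j+p_j+t_j(t_j+3)/2=(1+\rho)O_j+2t_j.$$
Thus $O_j=O((1+\rho)^j)$, which contradicts (7) for large $j$ because $1+\rho<4$. ∎

**Proof of Theorem 2(d).** Take $2^{mN}$ paths of length $m$ that share only $s$. Each ends in a destination of weight $1$. Use $N$ rounds and horizon $(N+1)b$. Each path has a history of wins and losses, initially empty.

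In each round, for $j=1,\dots,m$, divide the paths into pairs with equal histories. Give each pair two slots. In the first, the menu allows the $j$-th link of either path, but not both. The path that the algorithm serves wins, and the other loses. If it idles, choose the winner arbitrarily. In the second slot, offer only the winner's link.

The comparison schedule serves the loser and then the winner, so it refreshes every destination in every round. The algorithm never uses a link in a round in which that link lost.

Each step halves every class of equal histories. So the pairing is always possible, and each complete history occurs exactly once. A uniformly random path therefore has independent failures of probability $\frac12$. The backward argument from (b) gives $\mathbb EL_n\to m$. The ratio exceeds $2m+1-\xi$ when first $N$ and then $b$ are large. ∎

**Proof of Proposition 1.** Take $b=\lceil\sqrt{2c}\rceil$, so that $c$ is $1+o(1)$ units. In the first slot of each round, all source links are ON. In the second, one relay's link to $d$ is ON. Over $N$ rounds, the offline cost is at most $3N+o(1)$.

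Against a deterministic algorithm, choose a relay that it has never updated. Stop when none is left, or after $2M$ rounds. In the first case the ratio is at least $(M+N^2)/(3N)-o(1)$, and in the second at least $2M/3-o(1)$. Both are at least $\frac23\sqrt M-o(1)$.

Against a randomized algorithm, choose the relays independently and uniformly for $N=\lceil M^{1/3}\rceil$ rounds. Consider the event that, in some round, at most $M/(2N)$ relays have been updated and the chosen relay is among them. By a union bound, it has probability at most $\frac12$. Outside this event, the algorithm either pays for more than $M/(2N)$ transmissions or delivers nothing. In the latter case its staleness cost is $N^2-o(1)$, and $N^2\ge M/(2N)$. Averaging over the relay choices gives an instance with ratio at least $M/(12N^2)-o(1)$. Finally, $N\le2M^{1/3}$. ∎

## Appendix C: Proof of Theorem 3

We first bound the staleness cost in terms of the values of refused offers.

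**Lemma 6.** *Let $\pi,\pi^*$ be schedules, let $1\le t_0\le T$, and let $\theta>0$. Let $Y$ be the total value, under $\pi$, of the offers after slot $t_0$ that $\pi^*$ accepts and $\pi$ refuses. Then*
$$H\le(1+\theta)H^*+(1+1/\theta)H_{<t_0}+Y/\theta.$$

*Proof.* The slots before $t_0$ contribute $H_{<t_0}$. In the other slots, pending packets that are not late contribute at most $H^*$. It remains to bound the weighted number of late triples with $t\ge t_0$.

*Slots with $x_d^*(t)\ge t_0$.* Lemma 3 assigns their late triples to offers after slot $t_0$. Dividing values as in (4) gives each triple a share of $Y$ of at least $w_du/z_d(t)$, where $u=x_d^*(t)+1-\tau$. Moreover,
$$\sum_{u\ge1}\Big(1-\frac{u}{\theta z_d(t)}\Big)^+\le\frac{\theta z_d(t)}2.$$
These triples thus contribute at most $Y/\theta$, plus $\theta w_dz_d(t)/2$ for each such pair $(d,t)$.

*Slots with $x_d^*(t)<t_0\le t$.* For a fixed $d$ there are $\ell=\ell_d(t_0)$ such slots. Each has at most $a=a_d(t_0-1)$ late triples, and each has $z_d(t)\ge\ell$ by (6). So the number of triples is at most
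$$a\ell\le\frac{a^2}{2\theta}+\frac{\theta\ell^2}2\le\frac{a^2}{2\theta}+\frac\theta2\sum_tz_d(t),$$
where the sum runs over these slots. Ages start at $0$ and grow by at most one per slot, so $\sum_dw_d\,a_d(t_0-1)^2/2\le H_{<t_0}$.

The two classes of pairs $(d,t)$ are disjoint. By (1), their $z$-terms total at most $\theta H^*$. ∎

Let $C_1$ be the total price that LABOA pays under (R1), and let $C_2=C-C_1$. A packet's contribution to the value of an offer is at most its total staleness cost. By Lemma 2, the accepted offers have total value at most $mH$. Together with the spending limit in (R2), this gives
$$C_1\le\delta H,\qquad C_2\le\min\{m/\delta,\ 2/\delta^2\}\,H.\tag{8}$$

**Proof of Lemma 4.** Every refused offer has $g<mp/\delta$. Apply Lemma 6 with $\pi^*$ optimal, $t_0=1$ and $\theta=\sqrt{m/\delta}$. Then $Y\le\theta^2C^*$, so $H\le(1+\theta)\,\mathrm{OPT}$. Now use (8). ∎

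**Proof of Lemma 5.** Let $t_0$ be the last slot in which a recommended offer violates the spending limit of (R2), or $t_0=1$ if there is none. In either case, $H_{<t_0}\le\delta^2C^{\mathcal P}/2$.

Let $C_{\rm ref}$ be the total price of the recommended offers refused after slot $t_0$. Each of them has $g<\delta p$. Lemma 6 with $\pi^*=\mathcal P$ and $\theta=\delta$ gives
$$H\le(1+\delta)H^{\mathcal P}+\delta C^{\mathcal P}+C_{\rm ref}.$$
The amounts $C_2$ and $C_{\rm ref}$ come from disjoint sets of recommended offers, so $C_2+C_{\rm ref}\le C^{\mathcal P}$. Hence $H+C_2\le(1+\delta)(H^{\mathcal P}+C^{\mathcal P})$. By (8), $H+C\le(1+\delta)(H+C_2)$. ∎

To finish Theorem 3, note that $(1+\varepsilon/3)^2\le1+\varepsilon$. Since $m/\varepsilon\ge2$ and $\min\{m,1/\varepsilon\}/\varepsilon\ge2$, the factor in Lemma 4 is at most
$$\Big(\frac1{\sqrt2}+\sqrt3\Big)\Big(\frac7{12}+18\Big)\Gamma<46\,\Gamma.\qquad\blacksquare$$

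## Appendix D: Proof of Theorem 4

We use the units and the sweep adversary of Appendix B. Put
$$N=\Big\lfloor\sqrt{\tfrac m{2\varepsilon}}\Big\rfloor,\qquad k=\min\big\{\lceil m/2\rceil,\lfloor1/\varepsilon\rfloor\big\},\qquad\Pi=\frac{N^2}{4\varepsilon}.$$
Both $N$ and $k$ are at least $1$.

**Phase 1: the prediction waits.** Run the sweep adversary for $N$ rounds, and recommend exactly the free offers. Under the prediction, $d$ keeps timestamp $0$.

Suppose the counter reaches $\lfloor m/2\rfloor+1$ in some round $n\le N$, and end the instance at that purchase. The prediction costs $n^2+o(1)$. The algorithm costs at least $n^2+(m+1)/2-o(1)$. Since $\varepsilon n^2\le m/2$, this contradicts consistency for large $b$.

So Phase 1 ends with $i\le\lfloor m/2\rfloor$, and $i+k\le m$. Under the prediction, every node of $U_i$ then has age $O(1)$.

**Phase 2: the prediction spends.** In the next slots, offer and recommend $e_{i+1},\dots,e_{i+k}$, each for $\Pi$ units.

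Suppose the algorithm first refuses the $j$-th of these. Offer and recommend the links of $Q_{i+j}$ for free. Then, with $y=N/\varepsilon$, make no offers for $\lceil yb\rceil$ slots and end the instance. The prediction delivers an update of age $O(1)$, while under the algorithm $d$ keeps timestamp $0$. Up to $o(1)$, the algorithm costs $(j-1)\Pi+(N+y)^2$ or more, and the prediction costs $j\Pi+N^2+y^2$.

The first quantity exceeds $1+\varepsilon$ times the second by
$$2Ny-\varepsilon y^2-\varepsilon N^2-(1+\varepsilon j)\Pi\ \ge\ N^2\Big(\frac1{2\varepsilon}-\varepsilon\Big)>0,$$
where we used $\varepsilon j\le1$. This again contradicts consistency.

The algorithm therefore accepts all $k$ offers, and we end the instance there. The comparison schedule of the sweep adversary, ignoring Phase 2, costs at most $2N+o(1)$. Letting $b\to\infty$ gives
$$\beta\ge\frac{k\Pi}{2N}=\frac{kN}{8\varepsilon}\ge\frac1{8\varepsilon}\cdot\frac{\min\{m,1/\varepsilon\}}2\cdot\frac12\sqrt{\frac m{2\varepsilon}}=\frac{\Gamma}{32\sqrt2}>\frac\Gamma{46}.\qquad\blacksquare$$
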